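\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Wo}{\mathbf{W}^{(0)}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\zbb}{\mathbb{Z}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\lcal}{\mathcal{L}}
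\newcommand{\rad}{\mathfrak{R}_S}
\newcommand{\lip}{\mathrm{Lip}_0}
\newcommand{\dist}{\mathrm{dist}}

\title{The Exact Price of Width in Data-dependent Complexity Bounds\\ for Shallow Neural Networks near Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Xie recently bounded the Rademacher complexity of shallow networks with a Lipschitz activation in terms of the path-norm of the distance from initialization. Their bound is data-dependent and contains a factor $\sqrt{\log m}$, where $m$ is the width. We determine how far it can be improved. For every dataset of distinct nonzero inputs, we compute the worst-case complexity over activations and initializations up to universal constants. The answer depends on how the initialization is measured. If it is measured after the activation, as Lei and Xie do, then $\sqrt{\log m}$ is necessary, even for the ReLU. If it is measured before the activation, then the factor drops to $\sqrt{\log\log m}$, and it drops no further. In particular, we construct an increasing bi-Lipschitz activation for which the minimax excess risk of norm-bounded networks, relative to the root mean square of the inputs, has exact order $\sqrt{(\log\log m)/n}$ with $n$ examples. This happens already with zero initialization and one-dimensional inputs.
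\end{abstract}

\section{Introduction}

Neural networks often predict well when they have many more parameters than training examples. A common explanation replaces the number of parameters by a norm of the weights~\cite{BM,NTS,BFT,GRS}. Since training tends to move the hidden weights only a little~\cite{DR,NK,NLB}, it is preferable to use a norm of the distance from initialization. A bound of this kind explains overparameterization to the extent that it is insensitive to the width $m$.

For shallow neural networks (SNNs) with the ReLU activation and zero initialization, the width plays no role. With unit norm constraints, the Rademacher complexity is of order $\|\bX\|_F/n$, where $\bX$ is the matrix of the $n$ inputs~\cite{NTS,GRS}. The proof uses homogeneity. For other activations and nonzero initialization, the bounds of~\cite{DG,MS} involve the largest input norm instead of $\|\bX\|_F/\sqrt n$, and they need either logarithmic factors in the size or a smooth activation.

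Lei and Xie~\cite{LX} obtained a data-dependent bound for every Lipschitz activation and every initialization, in terms of a path-norm of the distance from initialization. It replaces $\|\bX\|_F$ by $\|\bX\|_F+\sqrt{\log m}\,\|\bX\|_\sigma$, where $\|\cdot\|_\sigma$ is the spectral norm. Their lower bound is for the ReLU and has no term in $\log m$, and they ask for lower bounds with general Lipschitz activations. This leaves the following questions.

\medskip
{\itshape Is the term in $\log m$ a property of the networks or of the proof? Does a bound of order $\|\bX\|_F/n$ survive without homogeneity, at least for small initializations? On a given dataset, what is the best bound that is valid for all Lipschitz activations?}
\medskip

We answer all three questions. Our contributions are the following.
\begin{enumerate}
\item We show that $\sqrt{\log m}$ can be replaced by $\sqrt{\log\log m}$ when the initialization is measured before the activation, and that this is optimal. The lower bound holds for one explicit increasing activation, at zero initialization, and for every learning algorithm. Thus a bound of order $\|\bX\|_F/n$ is false for general Lipschitz activations.
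\item We show that the bound of~\cite{LX} cannot be improved in its own setting. It is attained up to a constant on \emph{every} dataset of distinct unit vectors, as long as the logarithm in it is at most $\sqrt n$. The factor $\sqrt{\log m}$ is also necessary for the ReLU.
\item In both settings we give a formula for the worst-case complexity on each dataset. The formulas are $K$-functionals of the projected inputs, one for the $\ell_1$ norm and one for the Lorentz norm $\ell_{2,1}$.
\end{enumerate}

Section~\ref{sec:work} discusses earlier work and Section~\ref{sec:setup} fixes the notation. The results are stated in Section~\ref{sec:result} and proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:work}

We group the closest work into upper bounds, lower bounds and probabilistic tools.

\medskip
\noindent\textbf{Upper bounds}. Vardi, Shamir and Srebro~\cite{VSS} treated Lipschitz activations with zero initialization and bounded inputs, losing a factor $\log^{3/2}n$. Daniely and Granot~\cite{DG} allowed an initialization of bounded spectral norm, with logarithmic factors in the size. Magen and Shamir~\cite{MS} removed the size for smooth activations and left open whether smoothness is needed. Shamir~\cite{Sh} recently gave size-independent bounds for deep networks with Lipschitz activations, for zero initialization and bounded inputs. Li, Ma and Wu~\cite{LMW} derived path-norm bounds by expanding an activation into ReLUs. We use such an expansion in one step, and we take the dyadic peeling of the neurons from~\cite{LX}.

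\medskip
\noindent\textbf{Lower bounds}. Under Frobenius or path-norm constraints, the lower bounds of~\cite{BFT,NLB,LX} reach the complexity of linear predictors, on the inputs or on the initial features. Growth with the width is known under spectral constraints~\cite{NLB,VSS}, and for activations that do not act coordinatewise~\cite{DG,MS}. We know of no earlier lower bound that grows with the width for the class studied here. The idea of storing many functions in a single activation comes from approximation theory~\cite{MP}.

\medskip
\noindent\textbf{Probabilistic tools}. Tails of Rademacher sums are described by $K$-functionals~\cite{Mo,DM}. The Lorentz condition $L_{2,1}$ governs the empirical process of Lipschitz functions on the line~\cite{GZ,BGM}. Chain rules for composite classes are due to Maurer~\cite{Ma} and to Chu and Raginsky~\cite{CR}. Our Lemma~\ref{lem:chain} is a variant of~\cite[Theorem 2]{CR} in which entropy in the uniform norm is replaced by entropy along each projection of the sample.

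\section{Problem Setup}\label{sec:setup}

Let $S$ consist of inputs $\bx_1,\dots,\bx_n\in\rbb^d$, not all zero, and put $\bX=(\bx_1,\dots,\bx_n)\in\rbb^{d\times n}$. An SNN with activation $\gamma$, width $m$ and scalar output is
\[
\Psi_{\bW,\bv}(\bx)=\sum_{j=1}^m v_j\gamma(\bw_j^\top\bx),
\]
where $\bw_j^\top$ is the $j$-th row of $\bW\in\rbb^{m\times d}$. Given an initialization $\Wo$, the path-norm of~\cite{LX} is $\kappa(\bW,\bv)=\sum_j|v_j|\,\|\bw_j-\bw_j^{(0)}\|_2$. For $R_W,R_V>0$ and $0<R_\kappa\le R_WR_V$ we study
\[
\gcal=\big\{\Psi_{\bW,\bv}:\ \|\bW-\Wo\|_F\le R_W,\ \|\bv\|_2\le R_V,\ \kappa(\bW,\bv)\le R_\kappa\big\}.
\]
Its Rademacher complexity is $\rad(\gcal)=\frac1n\ebb\sup_{g\in\gcal}\sum_i\sigma_ig(\bx_i)$, where the $\sigma_i$ are independent uniform signs. The number of relevant dyadic scales for the movement of a neuron is
\[
N=2+\log_2\big(\sqrt m\,R_WR_V/R_\kappa\big).
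\]
If $R_\kappa=R_WR_V$, the path-norm constraint follows from the other two. For large $m$ we then have $\log(mN)\asymp\log m$ and $\log N\asymp\log\log m$.

\begin{remark}[Two measures of the initialization]
Functions act entrywise on vectors and matrices. We call $\|\gamma(\Wo\bX)\|_F$ the \emph{feature norm} and $\|\Wo\bX\|_F$ the \emph{preactivation norm}. The first is used in~\cite{LX}. The second is used in~\cite{NLB} and, through $\|\Wo\|_\sigma$, in~\cite{DG,MS}. If $\Wo$ has independent $\mathcal N(0,2/m)$ entries, then $\ebb\|\Wo\bX\|_F^2=2\|\bX\|_F^2$ at every width.
\end{remark}

For $\bt\in\rbb^n$, let $t_1^*\ge\dots\ge t_n^*$ be the sorted values of $|t_i|$. The Lorentz norm of $\bt$ is
\[
\|\bt\|_{2,1}=\int_0^\infty\big|\{i:|t_i|>y\}\big|^{1/2}\,\mathrm dy=\sum_{i=1}^n\big(\sqrt i-\sqrt{i-1}\big)t_i^*.
\]

\begin{definition}[$K$-functionals]
For $\tau>0$, let
\begin{align*}
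K_1(\bt,\tau)&=\inf_{\bt'}\big\{\|\bt'\|_1+\tau\|\bt-\bt'\|_2\big\},&
\Lambda_1(\bX,\tau)&=\max_{\|\bu\|_2\le1}K_1(\bX^\top\bu,\tau),\\
K_{2,1}(\bt,\tau)&=\inf_{\bt'}\big\{\|\bt'\|_{2,1}+\tau\|\bt-\bt'\|_2\big\},&
\Lambda_{2,1}(\bX,\tau)&=\max_{\|\bu\|_2\le1}K_{2,1}(\bX^\top\bu,\tau).
\end{align*}
\end{definition}

Both $K$-functionals are norms in $\bt$ and are nondecreasing in $\tau$ and in each $|t_i|$. Multiplying $\tau$ by $\lambda\ge1$ multiplies them by at most $\lambda$. Since $\|\bt\|_{2,1}\le\min\{\|\bt\|_1,\sqrt n\|\bt\|_\infty\}$, we have
\begin{equation}\label{K-simple}
\Lambda_{2,1}(\bX,\tau)\le\Lambda_1(\bX,\tau)\le\tau\|\bX\|_\sigma,\qquad
\Lambda_{2,1}(\bX,\tau)\le\sqrt n\,\max_i\|\bx_i\|_2.
\end{equation}

We write $\lip$ for the set of $1$-Lipschitz functions on $\rbb$ that vanish at $0$; other Lipschitz constants are handled by rescaling. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants. We put $[p]=\{1,\dots,p\}$ and $s_+=\max\{s,0\}$.

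\section{Main Results}\label{sec:result}

\subsection{Complexity Bounds on Every Dataset}

For a $1$-Lipschitz activation, the bound of Lei and Xie~\cite[Theorem 1]{LX}, in the form they apply to $\gcal$, reads
\begin{equation}\label{LX}
n\rad(\gcal)\lesssim R_V\|\gamma(\Wo\bX)\|_F+R_\kappa\Big(\|\bX\|_F+\sqrt{\log(mN)}\,\|\bX\|_\sigma\Big).
\end{equation}
We first sharpen it in two ways, and then show that neither refinement can be improved.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $\gamma$ be $1$-Lipschitz. For all $S$ and $\Wo$,
\begin{equation}\label{up-a}
n\rad(\gcal)\lesssim R_V\|\gamma(\Wo\bX)\|_F+R_\kappa\Big(\|\bX\|_F+\Lambda_1\big(\bX,\sqrt{\log(mN)}\big)\Big).
\end{equation}
Moreover, for every $q\ge1$,
\begin{multline}\label{up-b}
n\rad(\gcal)\lesssim R_V\|\gamma(\Wo\bX)\|_F+e^{-q}R_V\|\Wo\bX\|_F\\
+R_\kappa\Big(\|\bX\|_F+\sqrt q\,\|\bX\|_\sigma+\Lambda_{2,1}\big(\bX,\sqrt{\log N}\big)\Big).
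\end{multline}
If $\gamma'$ agrees almost everywhere with a function of total variation at most $\nu$, then the term $\Lambda_{2,1}$ in Eq.~\eqref{up-b} can be replaced by $\nu\|\bX\|_F$.
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix any $S$, $m$ and radii $R_W,R_V,R_\kappa$.
\begin{enumerate}
\item[(a)] If the inputs are distinct and nonzero, there are $\gamma\in\lip$ and $\Wo$ with $\gamma(\Wo\bX)=0$ and
\[
n\rad(\gcal)\gtrsim R_\kappa\,\Lambda_1\big(\bX,\sqrt{\log(mN)}\big).
\]
\item[(b)] There is $\gamma\in\lip$ such that, with $\Wo=0$,
\[
n\rad(\gcal)\gtrsim R_\kappa\,\Lambda_{2,1}\big(\bX,\sqrt{\log N}\big).
\]
\end{enumerate}
\end{theorem}

Together these identify the best possible bound for each measure of the initialization.

\begin{theorem}[Exact Complexity]\label{thm:exact}
Fix any $S$, $m$, radii and $A\ge0$. With suprema over $\gamma\in\lip$ and $\Wo$,
\begin{equation}\label{exact-pre}
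\sup_{\|\Wo\bX\|_F\le A}n\rad(\gcal)\asymp R_VA+R_\kappa\Big(\|\bX\|_F+\Lambda_{2,1}\big(\bX,\sqrt{\log N}\big)\Big).
\end{equation}
If the inputs are distinct and nonzero, then also
\begin{equation}\label{exact-post}
\sup_{\|\gamma(\Wo\bX)\|_F\le A}n\rad(\gcal)\asymp R_VA+R_\kappa\Big(\|\bX\|_F+\Lambda_1\big(\bX,\sqrt{\log(mN)}\big)\Big).
\end{equation}
If the inputs are distinct unit vectors and $\log(mN)\le\sqrt n$, then $\Lambda_1$ in Eq.~\eqref{exact-post} can be replaced by $\sqrt{\log(mN)}\,\|\bX\|_\sigma$, so Eq.~\eqref{LX} is attained up to a constant.
\end{theorem}

\begin{remark}[Idea]
A wide network has two choices that a single ReLU neuron lacks. It can choose \emph{which neuron} to move. If the initial preactivations are far apart, each neuron and example see their own piece of $\gamma$. Then $m$ neurons offer $m$ sign patterns on the \emph{examples}, which gives $\ell_1$ and $\sqrt{\log m}$.

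It can also choose \emph{how many neurons} share the movement. With unit radii, moving $k$ neurons by $k^{-1/2}$ each produces the dilation $s\mapsto\sqrt k\,\gamma(s/\sqrt k)$. There are about $\log m$ different dyadic dilations. Each is Lipschitz, so it cannot give independent signs to nearby examples. It can give independent signs to the \emph{dyadic ranges} of $|\bu^\top\bx_i|$, which gives $\ell_{2,1}$ and $\sqrt{\log\log m}$.

To prove Eq.~\eqref{up-b}, we compare neuron $j$ with a neuron that starts at zero and makes the same move. The difference fluctuates on the scale $\|\bX^\top\bw_j^{(0)}\|_2$ at most. These fluctuations can be summed in $\ell_2$, so no union bound over the neurons is needed.
\end{remark}

\subsection{Fixed Activations and Arbitrary Learning Algorithms}

The activations in Theorem~\ref{thm:lower} depend on the sample. We now show that both factors occur for fixed activations, and that they limit learning itself.

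For a sequence $\omega\in\{\pm1\}^{\zbb}$, define the odd function $\phi_\omega$ by $\phi_\omega(0)=0$,
\[
\phi_\omega(s)=\omega_ks/3\quad\text{if }4^k/2\le|s|\le4^k,\ k\in\zbb,
\]
and linear interpolation in the gaps. On a gap $[y,2y]$ it changes by at most $(y+2y)/3$, so $\phi_\omega\in\lip$. Dilating $\phi_\omega$ shifts the sequence:
\begin{equation}\label{shift}
4^{-l}\phi_\omega(4^ls)=\omega_{k+l}\,s/3\quad\text{if }4^k/2\le|s|\le4^k,\ l\in\zbb.
\end{equation}
As in Champernowne's number, let $\omega^*_{-1},\omega^*_{-2},\dots$ list all finite sign words one after another in order of length, and let $\omega^*_k=1$ for $k\ge0$. Put
\[
\gamma_*(s)=\tfrac34s+\tfrac14\phi_{\omega^*}(s).
\]
This activation vanishes at $0$ and all its slopes lie in $[1/2,1]$.

For a distribution of $(\bx,y)$, let $F(g)=\ebb|g(\bx)-y|$. A learning algorithm maps $n$ independent examples to a predictor $\hat g$, which need not lie in $\gcal$. Its excess risk is $\mathcal E(\hat g)=\ebb F(\hat g)-\inf_{g\in\gcal}F(g)$.

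\begin{theorem}[Fixed Activations]\label{thm:fixed}
Let $R_W=R_V=R_\kappa=1$.
\begin{enumerate}
\item[(a)] Let $\gamma=\gamma_*$, $m\ge2^{16}$ and $d\ge1$. For all $S$ and $\Wo$,
\begin{equation}\label{star-up}
n\rad(\gcal)\lesssim\|\gamma_*(\Wo\bX)\|_F+\|\bX\|_F+\sqrt{\log\log m}\,\|\bX\|_\sigma.
\end{equation}
If $\Wo=0$ and $n\ge\log^2m$, then some $S$ has $n\rad(\gcal)\gtrsim\sqrt{\log\log m}\,\|\bX\|_F$, and
\begin{equation}\label{minimax}
\inf_{\hat g}\ \sup_{\mathbb P}\ \frac{\mathcal E(\hat g)}{(\ebb\|\bx\|_2^2)^{1/2}}\asymp\sqrt{\frac{\log\log m}{n}}.
\end{equation}
The supremum is over distributions with $0<\ebb\|\bx\|_2^2<\infty$ and $\ebb|y|<\infty$.
\item[(b)] Let $\gamma$ be the ReLU, $m\ge2$, $p=\lfloor\log_2m\rfloor$, $d=p+1$ and $n\ge p$. There are $\Wo$ and $p$ unit vectors at which all initial features vanish, with the following properties. Some sample of these vectors has $\rad(\gcal)\gtrsim\sqrt{(\log m)/n}$. Every algorithm has $\mathcal E(\hat g)\gtrsim\sqrt{(\log m)/n}$ for some distribution whose inputs are among these vectors.
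\end{enumerate}
\end{theorem}

\subsection{Comparison with Existing Bounds}

The match between the upper and lower bounds of~\cite{LX} is described there both as up to a constant and as up to a logarithmic factor. Theorem~\ref{thm:fixed}(b) shows that the second description is the right one. In that example their lower bound is of order $1/\sqrt n$, while the complexity is of order $\sqrt{(\log m)/n}$. Theorem~\ref{thm:exact} with $m=1$ shows that the iterated logarithm of $R_WR_V/R_\kappa$ in Eq.~\eqref{LX} is needed as well.

The factor $\sqrt{\log m}$ requires large initial preactivations. Indeed, the choice
\[
q=1+\log\Big(1+\frac{R_V\|\Wo\bX\|_F}{R_\kappa\|\bX\|_F}\Big)
\]
in Eq.~\eqref{up-b} gives Eq.~\eqref{LX} with $m$ replaced by $e^q$ in the product $mN$. In the ReLU example, this $q$ is of order $\log m$.

The factor $\sqrt{\log\log m}$ requires inputs of very different norms. If $\gamma\in\lip$ and $\|\bx_i\|_2\le b_x$ for all $i$, then Eqs.~\eqref{K-simple} and~\eqref{up-b} give
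\begin{equation}\label{bounded}
\rad(\gcal)\lesssim b_x\big(R_V\|\Wo\|_\sigma+R_\kappa\big)/\sqrt n.
\end{equation}
This has neither the logarithms of~\cite{VSS,DG} nor the smoothness assumption of~\cite{MS}. Its case $\Wo=0$ can also be deduced from~\cite[Proposition 2]{CR}. The factor also requires an oscillating derivative. For the ReLU, the sigmoid, $\tanh$ and softplus, the last statement of Theorem~\ref{thm:upper} applies with $\nu\le2$.

Table~\ref{tab} collects these facts. We have not tracked constants, so we make no claim about the numerical values reported in~\cite{LX}.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Initialization & Activation & Inputs & Extra factor\\\hline
\cite{NTS,GRS} & zero & ReLU & $\|\bX\|_F$ & $O(1)$\\\hline
\cite{VSS} & zero & Lipschitz & $\sqrt n\,b_x$ & $O(\log^{3/2}n)$\\\hline
\cite{DG} & spectral norm & Lipschitz & $\sqrt n\,b_x$ & polylogarithmic\\\hline
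\cite{LX} & feature norm & Lipschitz & $\|\bX\|_F$ & $O(\sqrt{\log m})$\\\hline
Thms.~\ref{thm:exact},~\ref{thm:fixed}(b) & feature norm & Lipschitz & $\|\bX\|_F$ & $\Theta(\sqrt{\log m})$\\\hline
Thms.~\ref{thm:exact},~\ref{thm:fixed}(a) & preactivation norm & Lipschitz & $\|\bX\|_F$ & $\Theta(\sqrt{\log\log m})$\\\hline
Eq.~\eqref{bounded} & spectral norm & Lipschitz & $\sqrt n\,b_x$ & $\Theta(1)$\\\hline
\end{tabular}
\caption{The factor lost relative to linear predictors, in the worst case over samples, when $R_\kappa=R_WR_V$. The second and fourth columns say how the initialization and the inputs are measured.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proof}

Throughout, $T=\{\bX^\top\bu:\|\bu\|_2\le1\}$ and $r_*=R_\kappa/R_V\le R_W$. The \emph{shells} of a vector $\bt$ are the sets $I_k=\{i:2^{k-1}<|t_i|\le2^k\}$, $k\in\zbb$.

\subsection{Necessary Lemmas}

For a bounded set $Z\subset\rbb^n$, Talagrand's functional is
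\[
\Gamma(Z)=\inf\ \sup_{\bz\in Z}\ \sum_{s\ge0}2^{s/2}\dist(\bz,Z_s).
\]
Here the distance is Euclidean, and the infimum is over sets $Z_s\subset\rbb^n$ with $|Z_0|=1$ and $|Z_s|\le2^{2^s}$. We use the following published results.

\begin{lemma}\label{lem:known}
Let $Z\subset\rbb^n$ be bounded and $p\ge1$.
\begin{enumerate}
\item[(i)] \emph{(Contraction~\cite[Theorem 4.12]{LT})} If $f_1,\dots,f_n\in\lip$, then
\[
\Big\|\sup_{\bz\in Z}\Big|\sum_i\sigma_if_i(z_i)\Big|\Big\|_{L_p}\le2\Big\|\sup_{\bz\in Z}|\langle\bs,\bz\rangle|\Big\|_{L_p}.
\]
\item[(ii)] \emph{(Concentration~\cite[Theorem 4]{MPR})} If $\|\bz\|_2\le\mu$ on $Z$, then $U=\sup_{\bz\in Z}|\langle\bs,\bz\rangle|$ satisfies $\Pr\{U>\ebb U+y\}\le e^{-y^2/(8\mu^2)}$ for $y>0$.
\item[(iii)] \emph{(Khintchine--Kahane~\cite{LO})} For Euclidean vectors $\ba_i$,
\[
\tfrac12\sum_i\|\ba_i\|_2^2\le\Big(\ebb\Big\|\sum_i\sigma_i\ba_i\Big\|_2\Big)^2\le\sum_i\|\ba_i\|_2^2.
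\]
\item[(iv)] \emph{(Montgomery-Smith~\cite{Mo})} There is a universal $c_0\ge1$ such that, for all $\ba\in\rbb^n$ and $\tau>0$, $\Pr\{\langle\bs,\ba\rangle\ge K_1(\ba,\tau)/c_0\}\ge e^{-c_0\tau^2}/c_0$.
\item[(v)] \emph{(Dilworth and Montgomery-Smith~\cite{DM})} $(\ebb\|\bX\bs\|_2^p)^{1/p}\lesssim\ebb\|\bX\bs\|_2+\Lambda_1(\bX,\sqrt p)$.
\item[(vi)] \emph{(Generic chaining and majorizing measures~\cite[Chapter 2]{Ta})} For a standard Gaussian vector $\mathbf g$, $\ebb\sup_{\bz\in Z}\langle\bs,\bz\rangle\lesssim\Gamma(Z)\lesssim\ebb\sup_{\bz\in Z}\langle\mathbf g,\bz\rangle$.
\end{enumerate}
\end{lemma}

Let $e_s(Z)$ be the least radius for which $2^{2^s}$ closed balls of $\rbb^n$ cover $Z$, and let $\dcal(Z)=\sum_{s\ge0}2^{s/2}e_s(Z)$. For $\fcal\subset\lip$, write $\fcal(\bt)=\{f(\bt):f\in\fcal\}$. The Lipschitz property gives
\begin{equation}\label{e-stable}
e_s(\fcal(\bt))\le e_s(\fcal(\bt'))+\|\bt-\bt'\|_2\qquad\text{for all }\bt,\bt'\in\rbb^n.
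\end{equation}
The next lemma separates the choice of the direction from the choice of the function.

\begin{lemma}\label{lem:chain}
For every $\fcal\subset\lip$,
\[
\ebb\sup_{f\in\fcal,\,\bt\in T}\langle\bs,f(\bt)\rangle\lesssim\|\bX\|_F+\sup_{\bt\in T}\dcal(\fcal(\bt)).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:known}(vi), $\Gamma(T)\lesssim\ebb\|\bX\mathbf g\|_2\le\|\bX\|_F$. So there are sets $T_s$ with $|T_s|\le2^{2^s}$ and $\sum_s2^{s/2}\dist(\bt,T_s)\lesssim\|\bX\|_F$ for all $\bt\in T$. For each $\bt'\in T_s$, take the centers of $2^{2^s}$ balls of radius $e_s(\fcal(\bt'))$ that cover $\fcal(\bt')$. Let $Z_{s+1}$ be the set of all these centers, so that $|Z_{s+1}|\le2^{2^{s+1}}$, and let $Z_0=\{0\}$.

Fix $f\in\fcal$ and $\bt\in T$, and let $\bt'$ be a nearest point of $T_s$. By Eq.~\eqref{e-stable},
\[
\dist(f(\bt),Z_{s+1})\le\|\bt-\bt'\|_2+e_s(\fcal(\bt'))\le2\,\dist(\bt,T_s)+e_s(\fcal(\bt)).
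\]
Also $\dist(f(\bt),Z_0)\le\|\bt\|_2\le\|\bX\|_F$. Summing with the weights $2^{s/2}$ bounds $\Gamma(\{f(\bt):f\in\fcal,\bt\in T\})$ by a constant times the right-hand side of the claim. Lemma~\ref{lem:known}(vi) finishes the proof.
\end{proof}

We now estimate $\dcal$. Let $\hcal$ be the class of hinge functions $s\mapsto\pm(\pm s-\beta)_+$ with $\beta\ge0$ and all four choices of signs.

\begin{lemma}\label{lem:entropy}
Let $\bt\in\rbb^n$.
\begin{enumerate}
\item[(i)] $\dcal(\lip(\bt))\lesssim\|\bt\|_{2,1}$.
\item[(ii)] If $\fcal\subset\lip$ and $|\fcal|\le M$ with $M\ge2$, then $\dcal(\fcal(\bt))\lesssim K_{2,1}(\bt,\sqrt{\log M})$.
\item[(iii)] $\dcal(\hcal(\bt))\lesssim\|\bt\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each integer $B\ge0$, there are $4^B$ functions that approximate every $f\in\lip$ on $[-2^k,2^k]$ with uniform error at most $2^{k+1}/(B+1)$. For $B=0$, take the zero function. For $B\ge1$, take the functions that vanish at $0$ and have slope $\pm1$ on each of $2B$ cells of length $h=2^k/B$. Going outward from $0$, we can choose the slopes so that the error at each node is at most $h$. The error is monotone on each cell, so it is at most $h$ everywhere.

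Give shell $I_k$ the weight $2^k|I_k|^{1/2}$. For $2^{k-2}\le y\le2^{k-1}$ we have $|\{i:|t_i|>y\}|\ge|I_k|$, so the weights sum to at most $4\|\bt\|_{2,1}$. Sort the weights as $\alpha_1\ge\alpha_2\ge\cdots$, padded with zeros. At level $s$, use the above approximation on the $j$-th heaviest shell with $B_j=\lfloor(2^s/j)^{2/3}/6\rfloor$. Then $B_j=0$ for $j>2^s$ and $\sum_jB_j\le2^{s-1}$, so there are at most $2^{2^s}$ combinations. Therefore
\[
e_s(\lip(\bt))\le\Big(\sum_j\frac{4\alpha_j^2}{(B_j+1)^2}\Big)^{1/2}
\le12\sum_{l\ge0}2^{l/2}\alpha_{2^l}\min\big\{1,2^{2(l+1-s)/3}\big\},
\]
where we grouped the indices $2^l\le j<2^{l+1}$. Since $\sum_s2^{s/2}\min\{1,2^{2(l+1-s)/3}\}\lesssim2^{l/2}$, we obtain
\[
\dcal(\lip(\bt))\lesssim\sum_l2^l\alpha_{2^l}\le2\sum_j\alpha_j\le8\|\bt\|_{2,1}.
\]

(ii) If $2^s\ge\log_2M$, then $e_s(\fcal(\bt))=0$. For the other $s$ we apply Eq.~\eqref{e-stable} with an arbitrary $\bt'$. Together with (i), this gives $\dcal(\fcal(\bt))\lesssim\|\bt'\|_{2,1}+\sqrt{\log M}\,\|\bt-\bt'\|_2$. Now minimize over $\bt'$.

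(iii) The vectors $\bz_\beta=((t_i-\beta)_+)_i$ are nonnegative and decrease coordinatewise in $\beta$. Hence $\|\bz_\beta-\bz_{\beta'}\|_2^2\le\big|\|\bz_\beta\|_2^2-\|\bz_{\beta'}\|_2^2\big|$. Cutting $[0,\|\bt\|_2^2]$ into $k$ equal parts shows that $k$ balls of radius $\|\bt\|_2/\sqrt k$ cover these vectors. The other three choices of signs are the same. Thus $e_s(\hcal(\bt))\le2^{1-2^{s-1}}\|\bt\|_2$ for $s\ge1$, and $e_0(\hcal(\bt))\le\|\bt\|_2$.
\end{proof}

The last two lemmas serve the lower bounds. The first needs only pairwise independence, which is what shifts of one random sequence provide.

\begin{lemma}\label{lem:pair}
Let $\bm\eta^{(1)},\dots,\bm\eta^{(L)}$ be pairwise independent random vectors, each uniform on $\{\pm1\}^J$ for a finite set $J$. For every $\ba\in\rbb^J$,
\[
\ebb\max_l|\langle\bm\eta^{(l)},\ba\rangle|\gtrsim K_1\big(\ba,\sqrt{\log(2L)}\big).
\]
\end{lemma}

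\begin{proof}
Put $\tau^2=\log(2L)/c_0$, and let $U$ count the $l$ with $\langle\bm\eta^{(l)},\ba\rangle\ge K_1(\ba,\tau)/c_0$. Lemma~\ref{lem:known}(iv) gives $\ebb U\ge1/(2c_0)$, and pairwise independence gives $\ebb U^2\le\ebb U+(\ebb U)^2$. So $\Pr\{U>0\}\ge(\ebb U)^2/\ebb U^2\ge1/(1+2c_0)$. Finally, $K_1(\ba,\tau)\ge c_0^{-1/2}K_1(\ba,\sqrt{\log(2L)})$.
\end{proof}

Define the sets of scales
\[
\lcal=\{l\in\zbb:\ 16^{-l}\le m,\ 4^lr_*\le R_W\},\qquad\lcal_+=\{l\in\lcal:l\ge0\}.
\]
Then $|\lcal_+|=1+\lfloor\log_4(R_W/r_*)\rfloor$ and $|\lcal|=|\lcal_+|+\lfloor\log_{16}m\rfloor\le m|\lcal_+|$. Also $N=2+2\log_{16}m+2\log_4(R_W/r_*)\le6|\lcal|$. It follows that
\begin{equation}\label{count}
\log N\le3\log(2|\lcal|),\qquad\log(mN)\le3\log(2m|\lcal_+|).
\end{equation}

\begin{lemma}\label{lem:dilate}
Let $\Wo=0$, $\|\bu\|_2\le1$ and $l\in\lcal$. Then $\gcal$ contains both functions
\[
\bx\mapsto\pm R_\kappa\,\gamma(4^lr_*\bu^\top\bx)/(4^lr_*).
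\]
\end{lemma}

\begin{proof}
If $l\ge0$, use one neuron with $\bw_j=4^lr_*\bu$ and $v_j=\pm4^{-l}R_V$. If $l<0$, use $16^{-l}$ neurons with $\bw_j=4^lr_*\bu$ and the common weight $v_j=\pm4^lR_V$. Set all other weights to zero. In both cases the output is as stated, $\|\bv\|_2\le R_V$, $\kappa(\bW,\bv)\le R_Vr_*=R_\kappa$, and $\|\bW\|_F\le\max\{1,4^l\}r_*\le R_W$.
\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $b_{ji}=\bx_i^\top\bw_j^{(0)}$. Let $r_l=2^lr_*/\sqrt m$ for $0\le l\le\lceil\log_2(\sqrt mR_W/r_*)\rceil$. There are at most $N$ such radii, and the largest is at least $R_W$. Define
\[
U_{jl}=\sup_{\bt\in T}\Big|\sum_i\sigma_i\big(\gamma(b_{ji}+r_lt_i)-\gamma(b_{ji})\big)\Big|.
\]
For a network in $\gcal$, let $l(j)$ be the least $l$ with $\|\bw_j-\bw_j^{(0)}\|_2\le r_l$. Then $r_{l(j)}\le r_0+2\|\bw_j-\bw_j^{(0)}\|_2$, and so
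\begin{equation}\label{budget}
\sum_j|v_j|r_{l(j)}\le\sqrt mR_Vr_0+2R_\kappa=3R_\kappa.
\end{equation}
Adding and subtracting the initial features gives
\begin{equation}\label{split}
\sum_i\sigma_i\Psi_{\bW,\bv}(\bx_i)\le R_V\Big\|\sum_i\sigma_i\gamma(\Wo\bx_i)\Big\|_2+\sum_j|v_j|U_{j,l(j)}.
\end{equation}
By Lemma~\ref{lem:known}(iii), the first term has expectation at most $R_V\|\gamma(\Wo\bX)\|_F$. It remains to bound the second.

\medskip\noindent\emph{Proof of Eq.~\eqref{up-a}.}
By Eq.~\eqref{budget}, the second term is at most $3R_\kappa\max_{j,l}U_{jl}/r_l$. Take $p=\log_2(mN)\ge1$. Lemma~\ref{lem:known}(i) gives
\[
\ebb\max_{j,l}\frac{U_{jl}}{r_l}\le(mN)^{1/p}\max_{j,l}\Big\|\frac{U_{jl}}{r_l}\Big\|_{L_p}\le4\big(\ebb\|\bX\bs\|_2^p\big)^{1/p}.
\]
Eq.~\eqref{up-a} follows from Lemma~\ref{lem:known}(v).

\medskip\noindent\emph{Proof of Eq.~\eqref{up-b}.}
Introduce the functions
\[
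f_l(s)=\frac{\gamma(r_ls)-\gamma(0)}{r_l},\qquad\psi_{ji}(s)=\gamma(b_{ji}+s)-\gamma(b_{ji})-\gamma(s)+\gamma(0).
\]
Then $U_{jl}\le r_lQ+D_{jl}$, where
\[
Q=\max_l\sup_{\bt\in T}|\langle\bs,f_l(\bt)\rangle|,\qquad D_{jl}=\sup_{\bt\in T}\Big|\sum_i\sigma_i\psi_{ji}(r_lt_i)\Big|.
\]
Put $\lambda=4\|\bX\|_F+8\sqrt q\,\|\bX\|_\sigma$. By Eq.~\eqref{budget} and the Cauchy--Schwarz inequality,
\begin{equation}\label{three}
\sum_j|v_j|U_{j,l(j)}\le3R_\kappa(Q+\lambda)+R_V\Big(\sum_{j,l}(D_{jl}-\lambda r_l)_+^2\Big)^{1/2}.
\end{equation}
The right-hand side does not depend on the network.

We first bound the last term. Let $\beta_j=\|\bX^\top\bw_j^{(0)}\|_2$. If $\beta_j=0$, then $D_{jl}=0$, so assume $\beta_j>0$ and put $\zeta_l=r_l\|\bX\|_\sigma/\beta_j$. Since $\psi_{ji}/2\in\lip$, Lemma~\ref{lem:known}(i) gives $\ebb D_{jl}\le4r_l\|\bX\|_F$. Pairing the four terms of $\psi_{ji}$ in two ways gives $|\psi_{ji}(s)|\le2\min\{|s|,|b_{ji}|\}$. So the vectors in the supremum defining $D_{jl}$ have norm at most $\mu=2\beta_j\min\{1,\zeta_l\}$. Lemma~\ref{lem:known}(ii), with $y=8\sqrt q\,\beta_j\zeta_l$, now gives
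\begin{align*}
\ebb(D_{jl}-\lambda r_l)_+^2&\le\int_0^\infty2s\,e^{-(y+s)^2/(8\mu^2)}\,\mathrm ds\le8\mu^2e^{-y^2/(8\mu^2)}\\
&=32\beta_j^2\min\{1,\zeta_l^2\}\,e^{-2q\max\{1,\zeta_l^2\}}.
\end{align*}
The numbers $\zeta_l$ double with $l$, and $e^{-2q\zeta^2}\le e^{-2q}e^{-2(\zeta^2-1)}$ for $\zeta\ge1$. Hence the sum over $l$ is $\lesssim\beta_j^2e^{-2q}$. Since $\sum_j\beta_j^2=\|\Wo\bX\|_F^2$, Jensen's inequality shows that the last term of Eq.~\eqref{three} has expectation $\lesssim e^{-q}R_V\|\Wo\bX\|_F$.

Next we bound $Q$. The class $\{\pm f_l\}$ lies in $\lip$ and has at most $2N$ elements. Lemmas~\ref{lem:chain} and~\ref{lem:entropy}(ii) give $\ebb Q\lesssim\|\bX\|_F+\Lambda_{2,1}(\bX,\sqrt{\log N})$. This proves Eq.~\eqref{up-b}.

\medskip\noindent\emph{Derivatives of bounded variation.}
In this case each $f=f_l$ has a derivative of total variation at most $\nu$, and
\[
f(s)=f'(0+)s_+-f'(0-)(-s)_++\int_{(0,\infty)}(s-\beta)_+\,\mathrm df'(\beta)+\int_{(-\infty,0)}(\beta-s)_+\,\mathrm df'(\beta).
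\]
Therefore $Q\le(2+\nu)\sup_{h\in\hcal,\bt\in T}\langle\bs,h(\bt)\rangle$. Lemmas~\ref{lem:chain} and~\ref{lem:entropy}(iii) give $\ebb Q\lesssim(2+\nu)\|\bX\|_F$, which we use in Eq.~\eqref{three} instead.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\bt=\bX^\top\bu$ attain $\Lambda_1(\bX,\sqrt{\log(mN)})$, and put $\rho=R_W\max_i\|\bx_i\|_2$. Write $b_{ji}=\bx_i^\top\bw_j^{(0)}$. Because the inputs are distinct and nonzero, each equation $b_{ji}=0$, and each equation $b_{ji}=b_{j'i'}$ with $(j,i)\ne(j',i')$, defines a proper subspace of matrices $\Wo$. Choose $\Wo$ outside these subspaces, and scale it so that $0$ and all the $b_{ji}$ are at mutual distance at least $3\rho$.

Given signs $\varepsilon_{jli}$ for $j\in[m]$, $l\in\lcal_+$ and $i\in[n]$, prescribe
\[
\gamma(0)=0,\qquad\gamma(b_{ji})=0,\qquad\gamma(b_{ji}+4^lr_*t_i)=\tfrac12\varepsilon_{jli}4^lr_*t_i.
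\]
These values are $1$-Lipschitz on the finite set where they are prescribed. Indeed, two distinct points with the same center $b_{ji}$ have offsets $s,s'$ with $|s'|\ge4|s|$, and their values differ by at most $(|s|+|s'|)/2\le|s'|-|s|$. Two points with different centers are at distance at least $\rho$, and all values lie in $[-\rho/2,\rho/2]$. Linear interpolation, continued by constants, gives $\gamma\in\lip$ with $\gamma(\Wo\bX)=0$.

Move only neuron $j$, by $4^lr_*\bu$, and take $\bv=\pm4^{-l}R_V\be_j$. This network lies in $\gcal$, and its value at $\bx_i$ is $\pm R_\kappa\varepsilon_{jli}t_i/2$. Hence
\[
n\rad(\gcal)\ge\frac{R_\kappa}2\,\ebb_{\bs}\max_{j,l}\Big|\sum_i\sigma_i\varepsilon_{jli}t_i\Big|.
\]
Average over independent uniform signs $\varepsilon_{jli}$. The $m|\lcal_+|$ vectors $(\sigma_i\varepsilon_{jli})_i$ are then independent and uniform. By Lemma~\ref{lem:pair} and Eq.~\eqref{count}, the average is $\gtrsim R_\kappa K_1(\bt,\sqrt{\log(mN)})$. Some choice of the signs does at least as well as the average.

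\medskip
(b) Put $\tau=\sqrt{\log N}$ and let $\bt=\bX^\top\bu$ attain $\Lambda_{2,1}(\bX,\tau)$.

\emph{Step 1: passing to shells.} Let $\bt_k$ agree with $\bt$ on $I_k$ and vanish elsewhere, and let $a_k=\|\bt_k\|_2$. Only nonempty shells are considered. We have $\|\bt_k\|_{2,1}\le2^k|I_k|^{1/2}\le2a_k$. For any $\ba'$, the vector $\bt'=\sum_k(a_k'/a_k)\bt_k$ therefore satisfies $\|\bt'\|_{2,1}\le2\|\ba'\|_1$ and $\|\bt-\bt'\|_2=\|\ba-\ba'\|_2$. Thus $K_{2,1}(\bt,\tau)\le2K_1(\ba,\tau)$.

By the triangle inequality, the even or the odd coordinates of $\ba$ carry at least half of $K_1(\ba,\tau)$. Replacing $\bu$ by $\bu/2$ exchanges the parities and halves the entries. After doing so if necessary, we have
\begin{equation}\label{even}
\Lambda_{2,1}(\bX,\tau)\le8K_1\big((a_{2k})_{k\in J},\tau\big),\qquad J=\{k:I_{2k}\ne\emptyset\}.
\end{equation}

\emph{Step 2: the activation.} Take $\gamma(s)=r_*\phi_\omega(s/r_*)$. By Lemma~\ref{lem:dilate},
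\[
n\rad(\gcal)\ge R_\kappa\,\ebb_{\bs}\max_{l\in\lcal}\Big|\sum_i\sigma_i4^{-l}\phi_\omega(4^lt_i)\Big|.
\]
By Jensen's inequality, the right-hand side does not increase if we delete the indices outside the even shells. By Eq.~\eqref{shift}, the remaining sum is $\frac13\sum_{k\in J}\omega_{k+l}\xi_k$, where $\xi_k=\sum_{i\in I_{2k}}\sigma_it_i$. The $\xi_k$ are independent and symmetric, so they have the same law as $\varepsilon_k|\xi_k|$ with new independent uniform signs $\varepsilon_k$. A second use of Jensen's inequality gives
\begin{equation}\label{shifts}
n\rad(\gcal)\ge\frac{R_\kappa}3\,\ebb_{\varepsilon}\max_{l\in\lcal}\Big|\sum_{k\in J}\omega_{k+l}\varepsilon_k\,\ebb|\xi_k|\Big|.
\end{equation}
Here $\ebb|\xi_k|\ge a_{2k}/\sqrt2$ by Lemma~\ref{lem:known}(iii).

\emph{Step 3: a random sequence.} Let the $\omega_k$ be independent uniform signs. We claim that the vectors $\bm\eta^{(l)}=(\omega_{k+l}\varepsilon_k)_{k\in J}$ are uniform and pairwise independent. Given $\omega$, the vector $\bm\eta^{(l)}$ is uniform, so it is independent of $\omega$. For $l<l'$, the entrywise product of $\bm\eta^{(l)}$ and $\bm\eta^{(l')}$ is $(\omega_{k+l}\omega_{k+l'})_{k\in J}$, which is a function of $\omega$. This product vector is uniform: the product of its entries over a nonempty $J'\subset J$ contains $\omega_{\max J'+l'}$ exactly once, and so has mean zero. Hence $\bm\eta^{(l')}$ is uniform given $\bm\eta^{(l)}$, which proves the claim.

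By Lemma~\ref{lem:pair} and Eqs.~\eqref{count} and~\eqref{even}, the average over $\omega$ of the right-hand side of Eq.~\eqref{shifts} is $\gtrsim R_\kappa\Lambda_{2,1}(\bX,\tau)$. Some $\omega$ does at least as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound in Eq.~\eqref{exact-post} is Eq.~\eqref{up-a}. The upper bound in Eq.~\eqref{exact-pre} is Eq.~\eqref{up-b} with $q=1$, because $\|\gamma(\Wo\bX)\|_F\le\|\Wo\bX\|_F$ for $\gamma\in\lip$.

For the lower bounds, it suffices to attain each of the three summands separately. Theorem~\ref{thm:lower} gives the terms $\Lambda_1$ and $\Lambda_{2,1}$. For the other two, take $\gamma(s)=s$. With $\Wo=0$, Lemma~\ref{lem:dilate} and Lemma~\ref{lem:known}(iii) give $n\rad(\gcal)\ge R_\kappa\|\bX\|_F/\sqrt2$. With $\|\Wo\bX\|_F=A$ and $\bW=\Wo$, we get $n\rad(\gcal)\ge R_V\ebb\|\Wo\bX\bs\|_2\ge R_VA/\sqrt2$.

Finally, let the inputs be unit vectors and $\tau^2=\log(mN)\le\sqrt n$. In view of Eq.~\eqref{K-simple}, we must show $\tau\|\bX\|_\sigma\le\|\bX\|_F+\Lambda_1(\bX,\tau)$. If $\|\bX\|_\sigma\le\tau$, then $\tau\|\bX\|_\sigma\le\sqrt n=\|\bX\|_F$. Otherwise, take $\bt\in T$ with $\|\bt\|_2=\|\bX\|_\sigma$ and put $\bz=\tau\bt/\|\bt\|_2$. Since $\|\bt\|_\infty\le1$, we have $\|\bz\|_\infty\le1$ and $\|\bz\|_2=\tau$. So for every $\bt'$,
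\[
\tau\|\bX\|_\sigma=\langle\bz,\bt\rangle\le\|\bt'\|_1+\tau\|\bt-\bt'\|_2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Both examples use the following form of Assouad's method~\cite{Ts}.

\begin{lemma}\label{lem:assouad}
Let $\bz_1,\dots,\bz_p$ be distinct points, $c_k\in\rbb$ and $h_k>0$. Suppose that for each $\theta\in\{\pm1\}^p$ some $g_\theta\in\gcal$ satisfies $g_\theta(\bz_k)=c_k+\theta_kh_k$ for all $k$. Let $\pi$ be a probability vector with $n\pi_k\ge1$ for all $k$, and put $H=\sum_kh_k\sqrt{\pi_k}$.
\begin{enumerate}
\item[(i)] Some sample of these points has $\|\bX\|_F^2\le2n\sum_k\pi_k\|\bz_k\|_2^2$ and $\rad(\gcal)\ge H/(2\sqrt n)$.
\item[(ii)] Every algorithm has $\mathcal E(\hat g)\ge H/(12\sqrt n)$ for some finitely supported distribution with $\Pr\{\bx=\bz_k\}=\pi_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Round each $n\pi_k$ up or down to an integer $n_k$ so that $\sum_kn_k=n$. Then $n\pi_k/2\le n_k\le2n\pi_k$. Take $n_k$ copies of $\bz_k$, and let $\theta_k$ be the sign of the sum of their Rademacher variables. Lemma~\ref{lem:known}(iii) gives $n\rad(\gcal)\ge\sum_kh_k\sqrt{n_k/2}\ge\sqrt nH/2$.

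(ii) Put $\delta_k=(8n\pi_k)^{-1/2}\le1/2$. Under $\mathbb P_\theta$, the label of $\bz_k$ is $c_k+\theta_kh_k$ with probability $(1+\delta_k)/2$ and is $c_k-\theta_kh_k$ otherwise. The conditional risk at $\bz_k$ is minimized by $g_\theta$, with value $(1-\delta_k)h_k$. It is at least $h_k$ on the event $E_k=\{\theta_k(\hat g(\bz_k)-c_k)\le0\}$.

If $\theta$ and $\theta'$ differ only at $k$, the Kullback--Leibler divergence between the laws of the two samples is
\[
n\pi_k\delta_k\log\frac{1+\delta_k}{1-\delta_k}\le4n\pi_k\delta_k^2=\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $E_k$ has probability at least $1/4$ when $\theta$ is uniform. The excess risk averaged over $\theta$ is thus at least $\frac14\sum_k\pi_k\delta_kh_k\ge H/(12\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) Since $|\gamma_*(s)|\ge|s|/2$, we have $\|\Wo\bX\|_F\le2\|\gamma_*(\Wo\bX)\|_F$. So Eq.~\eqref{star-up} follows from Eq.~\eqref{up-b} with $q=1$ and Eq.~\eqref{K-simple}. For $\Wo=0$, symmetrization and contraction~\cite{BM} show that an empirical risk minimizer satisfies
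\[
\mathcal E(\hat g)\lesssim\ebb\,\rad(\gcal)\lesssim\sqrt{\log\log m}\;\frac{\ebb\|\bX\|_F}{n}\le\Big(\frac{\log\log m}{n}\,\ebb\|\bx\|_2^2\Big)^{1/2}.
\]
This is the upper bound in Eq.~\eqref{minimax}.

For the lower bounds, let $p=\lfloor\log_4\log_{16}m\rfloor$. Then $p\ge1$ and $p\asymp\log\log m$. Put
\[
\bz_k=4^{-k}\be_1,\qquad\pi_k=16^k/n_0\quad(k\in[p]),\qquad n_0=\sum_{k=1}^p16^k\le\log^2m\le n.
\]
The words of length at most $p$ have total length at most $p2^{p+1}\le4^p$. So for each $\theta\in\{\pm1\}^p$ there is $j$ with $0\le j\le4^p$ and $\omega^*_{-j-k}=\theta_k$ for all $k\in[p]$. Since $16^j\le m$, we have $-j\in\lcal$. By Lemma~\ref{lem:dilate}, $\gcal$ contains $g_\theta(\bx)=4^j\gamma_*(4^{-j}\be_1^\top\bx)$, and Eq.~\eqref{shift} gives
\[
g_\theta(\bz_k)=\tfrac34\,4^{-k}+\tfrac1{12}\,\theta_k4^{-k}.
\]
Lemma~\ref{lem:assouad} applies with $h_k=4^{-k}/12$. Here $\sum_k\pi_k\|\bz_k\|_2^2=p/n_0$, so
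\[
H=\frac p{12\sqrt{n_0}}=\frac{\sqrt p}{12}\Big(\sum_k\pi_k\|\bz_k\|_2^2\Big)^{1/2}.
\]
The two parts of that lemma give the two lower bounds.

\medskip
(b) Let $\be_0,\dots,\be_p$ be the standard basis of $\rbb^{p+1}$ and $\bz_k=(\be_0+\be_k)/\sqrt2$. For each $B\subset[p]$, initialize one neuron at $-\sum_{k\in[p]\setminus B}\be_k$, and initialize the remaining neurons at zero. All initial preactivations are $0$ or $-1/\sqrt2$, so all initial features vanish. Move the neuron of $B$ by $\be_0$, give it output weight $1$, and give all other neurons output weight $0$. This network lies in $\gcal$. Its value at $\bz_k$ is $1/\sqrt2$ if $k\in B$ and $0$ otherwise. Lemma~\ref{lem:assouad} applies with $c_k=h_k=1/\sqrt8$ and $\pi_k=1/p$, for which $H=\sqrt{p/8}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, dataset by dataset, the best Rademacher complexity bound for SNNs near initialization that holds for all Lipschitz activations. In the worst case, the width costs a factor $\sqrt{\log m}$ when the initialization is measured by its features, and $\sqrt{\log\log m}$ when it is measured by its preactivations. Both factors also appear in lower bounds for arbitrary learning algorithms.

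Three questions remain. First, the generalization bound of~\cite{LX} has an additive term proportional to the range of the loss, and this term exceeds our lower bound in the example of Theorem~\ref{thm:fixed}(a). We do not know the exact price of width, under the preactivation norm, once that term is allowed. Second, we treated scalar outputs, and the dependence on the number of classes remains to be matched. Third, small explicit constants in Eq.~\eqref{up-b} would show whether it improves non-vacuous bounds at practical widths.

\end{document}
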